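# A Short Interpolation Proof of the Deterministic Equivalents for Linear Echo-State Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The random matrix analysis of noisy linear echo-state networks rests on a deterministic equivalent for the resolvent of the Gram matrix of the network states. This article derives it from one interpolation and Grönwall's inequality, with no concentration inequality, stability estimate, analytic continuation or free probability. The argument needs weaker assumptions than the original statement and also gives the second order equivalent used for testing.

## 1. Introduction

Echo-state networks (ESN's) are recurrent networks in which only a linear readout is trained (Jaeger, 2001). For linear dynamics with Gaussian internal noise, the article *A Random Matrix Approach to Recurrent Neural Networks*, called the source below, expresses their performance through a resolvent. Its main theorem approximates this resolvent by the solution of a deterministic matrix equation. The proof is deferred to the extended version (Couillet et al., 2016) and relies on Gaussian integration by parts and the Nash–Poincaré inequality.

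Such results are usually obtained in three stages. The resolvent is shown to concentrate around its mean, the mean to solve the equation approximately, and an approximate solution to be close to the exact one. General tools now exist for the last stage, such as the stability theory of the matrix Dyson equation (Ajanki et al., 2019) and contraction in the Carathéodory pseudometric (Latourelle-Vigeant & Paquette, 2023). Alternatively, the mean can be compared with an operator-valued semicircular model (Haagerup & Thorbjørnsen, 2005; Bandeira et al., 2023), which brings in free probability and still leaves concentration to be proved.

Our objective is to replace the three stages by a single estimate. We start from the deterministic equivalent, and switch the noise on while switching off the terms that stand for it. The fixed-point equation says that the drift of the resolvent along this path is bounded by its distance from the starting point, up to $O(1/T)$. That distance is initially zero, so Grönwall's inequality keeps it small. Measuring it by fourth moments controls bias and fluctuations together and gives almost sure convergence.

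The path is not new. It is a characteristic of the transport equation of Pastur (1972). Characteristics and Grönwall's inequality were used for the local semicircle law by von Soosten & Warzel (2019), and matrix-valued characteristics propagate resolvent estimates for correlated matrices in (Erdős et al., 2024). More recently, Cheng (2026) treats single and mixed resolvents along interpolation paths. The preprint (arXiv:2612.20275, Remark H.4) observes, in another model, that the one- and two-resolvent equations keep the same solutions along an interpolation of the kind used here. Block linearization is standard (e.g., Knowles & Yin, 2017), as are isotropic moment norms (e.g., Alt & Krüger, 2021). Our contribution is to show that, for the ESN, the estimate closes in one such norm with no prior information on the resolvent other than its trivial bound.

Section 2 states the results, Section 3 proves the main theorem, and Section 4 applies the same argument to the second order equivalent.

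## 2. The Random Matrix Framework

Consider the $n$-node network

$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\qquad t\in\mathbb Z,$$

with $W\in\mathbb R^{n\times n}$, $m\in\mathbb R^n$ and $u_t\in\mathbb R$ deterministic, $\eta>0$ fixed, and $\varepsilon_t\sim\mathcal N(0,I_n)$ independent. For $X=[x_0,\dots,x_{T-1}]$ and fixed $\gamma>0$, let

$$Q_\gamma=\Big(\tfrac1TXX^\top+\gamma I_n\Big)^{-1},\qquad \tilde Q_\gamma=\Big(\tfrac1TX^\top X+\gamma I_T\Big)^{-1}.$$

Unrolling the recursion gives $X/\sqrt T=A+A'+Z$, where the columns of index $j=0,\dots,T-1$ are

$$A_j=\frac1{\sqrt T}\sum_{k=0}^{T-1}W^kmu_{j-k},\quad A'_j=\frac1{\sqrt T}\sum_{k\ge T}W^kmu_{j-k},\quad Z_j=\frac\eta{\sqrt T}\sum_{k\ge0}W^k\varepsilon_{j-k}.$$

Here $A$ is the matrix $MU$ of the source. We write $\|\cdot\|$ for the operator norm and set $\mu=\sum_{k\ge0}\|W^k\|$.

**Assumption 1.** *As $n\to\infty$,*

1. *$\limsup_n n/T<\infty$;*
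2. *$\limsup_n\mu<\infty$;*
3. *$\|A'\|\to0$.*

The source assumes $n/T\to c\in(0,\infty)$ and $\limsup_n\|W\|<1$, which imply Items 1 and 2. It also assumes $\|A\|$ bounded, which Theorem 1 will not need. Item 3 makes explicit a convention of the original analysis, which writes $X=\sqrt T(A+Z)$ (Couillet et al., 2016, Section 2). When $\limsup_n\|W\|<1$, it holds for instance if $\|m\|\sup_t|u_t|$ grows at most polynomially in $T$.[^1]

[^1]: Some condition on the remote past is necessary. Take $W=I_n/2$, $m=e_1$, $u_{-T}=2^TT$ and all other inputs zero. Then $A=0$, so the equivalent $\bar Q_\gamma$ below is bounded away from zero, while $A'_0=\sqrt T e_1$ forces $[Q_\gamma]_{11}\to0$.

As in the source, $X_n\leftrightarrow Y_n$ means that $a_n^\top(X_n-Y_n)b_n\to0$ almost surely for any deterministic unit vectors $a_n,b_n$. For $q\in\mathbb Z$, let $[J^q]_{ij}=\delta_{i+q,j}$ and $S_q=\sum_{k\ge0}W^{k+(-q)^+}(W^{k+q^+})^\top$, so that $\sum_q\|S_q\|\le\mu^2$. For symmetric $D\in\mathbb R^{n\times n}$ and $\tilde D\in\mathbb R^{T\times T}$, define

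$$\Phi(D)=\Big\{\frac1T\operatorname{tr}(S_{i-j}D)\Big\}_{i,j}=\frac1T\sum_q\operatorname{tr}(S_{-q}D)J^q,\qquad \tilde\Phi(\tilde D)=\frac1T\sum_q\operatorname{tr}(J^q\tilde D)S_q.$$

**Theorem 1 (Deterministic equivalent).** *Under Assumption 1, for all large $n$, the system*

$$R_\gamma=\Phi(\bar Q_\gamma),\qquad \tilde R_\gamma=\tilde\Phi(\bar{\tilde Q}_\gamma),\tag{1}$$

*where*

$$\begin{aligned}
\bar Q_\gamma&=\frac1\gamma\Big(I_n+\eta^2\tilde R_\gamma+\frac1\gamma A(I_T+\eta^2R_\gamma)^{-1}A^\top\Big)^{-1},\\
\bar{\tilde Q}_\gamma&=\frac1\gamma\Big(I_T+\eta^2R_\gamma+\frac1\gamma A^\top(I_n+\eta^2\tilde R_\gamma)^{-1}A\Big)^{-1},
\end{aligned}\tag{2}$$

*has a unique solution with $R_\gamma,\tilde R_\gamma$ symmetric positive semidefinite. For this solution,*

$$Q_\gamma\leftrightarrow\bar Q_\gamma,\qquad \tilde Q_\gamma\leftrightarrow\bar{\tilde Q}_\gamma.$$

Positivity, left implicit in the source, selects the relevant solution. Already for $W=0$ and $A=0$, the system has a second solution in which $\bar Q_\gamma$ is negative.

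**Theorem 2 (Second deterministic equivalent).** *Suppose in addition that $\limsup_n\|A\|<\infty$. Let $B\in\mathbb R^{n\times n}$ be symmetric, independent of $X$ and of bounded norm. Then, for all large $n$, the system*

$$G=\Phi\big(\bar Q_\gamma(B+\tilde G)\bar Q_\gamma\big),\qquad \tilde G=\eta^4\gamma^2\,\tilde\Phi\big(\bar{\tilde Q}_\gamma G\bar{\tilde Q}_\gamma\big)\tag{3}$$

*has a unique symmetric solution and, with $P=A(I_T+\eta^2R_\gamma)^{-1}$,*

$$\frac1{\sqrt T}Q_\gamma X\leftrightarrow\bar Q_\gamma P,\qquad 
\frac1TX^\top Q_\gamma BQ_\gamma X\leftrightarrow\eta^2\gamma^2\bar{\tilde Q}_\gamma G\bar{\tilde Q}_\gamma+P^\top\bar Q_\gamma(B+\tilde G)\bar Q_\gamma P.$$

## 3. Proof of the Deterministic Equivalent

Dividing $m$ and $\eta$ by $\sqrt\gamma$ and replacing $\gamma$ by $1$ multiplies the resolvents, their equivalents and $R_\gamma,\tilde R_\gamma$ by $\gamma$. It multiplies $G$ by $\gamma^2$ and leaves $\tilde G$ unchanged. Both theorems are invariant under this change, so we take $\gamma=1$ and drop the subscript.

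Set $K=\eta^2\mu^2(1+n/T)$, which is bounded. For a random matrix $D$, write

$$\|D\|_{L^4}=(\mathbb E\|D\|^4)^{1/4},\qquad [D]=\sup_{\|a\|=\|b\|=1}\|a^\top Db\|_{L^4},$$

the supremum being over deterministic vectors.

### 3.1. The Noise

Matrices of size $n+T$ are split into blocks of sizes $n$ and $T$. Since $Z$ is centered Gaussian, we may write, in law,

$$N=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}=\sum_{k=1}^d g_kN_k,\qquad g\sim\mathcal N(0,I_d),$$

with $N_k$ deterministic, symmetric and zero on the diagonal blocks. For symmetric $D$, let

$$\Sigma(D)=\eta^2\operatorname{diag}\big(\tilde\Phi(D_{22}),\Phi(D_{11})\big).$$

**Lemma 1 (Noise estimates).** *The maps $\Phi,\tilde\Phi,\Sigma$ preserve positive semidefiniteness. Moreover, for all vectors $v,w$ and every symmetric, possibly random, $D$,*

*(a) $\sum_k(v^\top N_kw)^2\le K\|v\|^2\|w\|^2/T$;*

*(b) $\|\sum_kN_kDN_k-\Sigma(D)\|\le K\|D\|/T$;*

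*(c) $\|\Sigma(D)\|_{L^4}\le K[D]$.*

*Proof.* The definition of $Z$ gives $\mathbb E[Z_iZ_j^\top]=\frac{\eta^2}TS_{j-i}$. Hence

$$\mathbb E(v_1^\top Zw_2)^2=\frac{\eta^2}T\sum_q(v_1^\top S_qv_1)(w_2^\top J^qw_2)\le\frac KT\|v_1\|^2\|w_2\|^2.$$

The left side of (a) is $\mathbb E(v_1^\top Zw_2+w_1^\top Zv_2)^2$, and $\|v_1\|\|w_2\|+\|w_1\|\|v_2\|\le\|v\|\|w\|$. This proves (a).

For deterministic $D$, the same covariance formula gives the blocks of $\sum_kN_kDN_k=\mathbb E[NDN]$:

$$\mathbb E[ZD_{22}Z^\top]=\eta^2\tilde\Phi(D_{22}),\quad \mathbb E[Z^\top D_{11}Z]=\eta^2\Phi(D_{11}),\quad \mathbb E[ZD_{12}^\top Z]=\frac{\eta^2}T\sum_qS_qD_{12}J^q.$$

Positivity and the pointwise bound (b) follow.

Finally,

$$\|\Sigma(D)\|\le\frac{\eta^2}T\sum_q\Big(|\operatorname{tr}(S_qD_{11})|+\|S_q\|\,|\operatorname{tr}(J^qD_{22})|\Big).\tag{4}$$

The singular value decompositions of $S_q$ and $J^q$ write these traces as weighted sums of $n$ and $T$ bilinear forms in $D$. Their $L^4$ norms are therefore at most $n\|S_q\|[D]$ and $T[D]$, which gives (c). ∎

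### 3.2. A Drift Criterion

For a function $F(s,\xi)$ on $[0,1]\times\mathbb R^d$, write $F_s=F(s,\sqrt s\,g)$, so that $F_0$ is deterministic. Let $\partial_k=\partial/\partial\xi_k$ and $L=\partial_s+\frac12\sum_k\partial_k^2$.

**Lemma 2 (Small drift).** *Let $F$ be smooth and matrix-valued, bounded together with its first two derivatives. Suppose that, for all unit $a,b$ and all $s$,*

$$\sup_\xi\sum_k(a^\top\partial_kF\,b)^2\le\frac CT,\qquad \|(LF)_s\|_{L^4}\le C\big([F_s-F_0]+T^{-1/2}\big).$$

*Then $[F_s-F_0]\le e^{3C}T^{-1/2}$ for all $s\in[0,1]$.*

*Proof.* Let $\delta(s)=[F_s-F_0]$, a continuous function, and $f=a^\top(F-F_0)b$. Gaussian integration by parts gives the heat equation $\frac d{ds}\mathbb Eh_s=\mathbb E(Lh)_s$ for $s>0$. Taking $h=f^4$ and using the inequalities of Hölder and Young,

$$\begin{aligned}
\frac d{ds}\mathbb Ef_s^4&=\mathbb E\Big(4f^3Lf+6f^2\sum_k(\partial_kf)^2\Big)_s\\
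&\le4C\delta^3(\delta+T^{-1/2})+6C\delta^2T^{-1}\le10C(\delta^4+T^{-2}).
\end{aligned}$$

Integrate from $f_0=0$ and take the supremum over $a,b$ to get

$$\delta(s)^4\le10C\int_0^s\big(\delta(r)^4+T^{-2}\big)\,dr.$$

Grönwall's inequality yields $\delta(s)^4+T^{-2}\le e^{10C}T^{-2}$. ∎

### 3.3. Proof of Theorem 1

*Existence.* Given $0\preceq D\preceq I_n$ and $0\preceq\tilde D\preceq I_T$, insert $R=\Phi(D)\succeq0$ and $\tilde R=\tilde\Phi(\tilde D)\succeq0$ into (2). The two resulting matrices again lie between $0$ and $I$. This is a continuous self-map of a compact convex set, so Brouwer's theorem gives a positive semidefinite solution of (1). Fix any such solution.

*The path.* For symmetric $V_1,V_2\succeq I$ and any $Y\in\mathbb R^{n\times T}$,

$$\begin{pmatrix}v_1\\-v_2\end{pmatrix}^{\!\top}\begin{pmatrix}V_1&Y\\Y^\top&-V_2\end{pmatrix}\begin{pmatrix}v_1\\v_2\end{pmatrix}=v_1^\top V_1v_1+v_2^\top V_2v_2\ge\|v\|^2.$$

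A block matrix of this form thus has an inverse of norm at most $1$. In particular,

$$H(s,\xi)=\left(\begin{pmatrix}I_n+(1-s)\eta^2\tilde R&A\\A^\top&-I_T-(1-s)\eta^2R\end{pmatrix}+\sum_k\xi_kN_k\right)^{-1}$$

is symmetric with $\|H\|\le1$. Its derivatives are polynomials in $H$ and fixed matrices, so they are bounded too. With $P=A(I_T+\eta^2R)^{-1}$, and supposing for now that $A'=0$, block inversion gives

$$H_0=\begin{pmatrix}\bar Q&\bar QP\\P^\top\bar Q&-\bar{\tilde Q}\end{pmatrix},\qquad 
H_1=\begin{pmatrix}Q&QX/\sqrt T\\X^\top Q/\sqrt T&-\tilde Q\end{pmatrix}.\tag{5}$$

*The estimate.* Equation (1) says exactly that

$$\partial_s(H^{-1})=\eta^2\operatorname{diag}(-\tilde R,R)=\Sigma(H_0).$$

Since $\partial_kH=-HN_kH$ and $\partial_k^2H=2HN_kHN_kH$, it follows that

$$LH=H\Big(\sum_kN_kHN_k-\Sigma(H_0)\Big)H.$$

By Lemma 1(b) and then (c),

$$\|(LH)_s\|_{L^4}\le\|\Sigma(H_s-H_0)\|_{L^4}+\frac KT\le K[H_s-H_0]+\frac KT.$$

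Lemma 1(a) with $v=Ha$ and $w=Hb$ gives $\sum_k(a^\top\partial_kH\,b)^2\le K/T$. Lemma 2 therefore applies with $C=K$, and for all $s$,

$$[H_s-H_0]\le e^{3K}T^{-1/2},\qquad \|(LH)_s\|_{L^4}\le K(e^{3K}+1)T^{-1/2}.\tag{6}$$

For unit vectors $a_n,b_n$, we thus have $\mathbb E|a_n^\top(H_1-H_0)b_n|^4=O(n^{-2})$. Markov's inequality and the Borel–Cantelli lemma give $H_1\leftrightarrow H_0$.

If $A'\ne0$, the second block matrix in (5) is the inverse obtained with $A+A'+Z$ in place of $A+Z$. Both inverses have norm at most $1$, so they differ by at most $\|A'\|\to0$. The diagonal blocks of (5) now give the two equivalents of Theorem 1.

*Uniqueness.* This was not used above, and follows from the classical order argument associated with Thompson (1963). Given two positive semidefinite solutions, let $\lambda\ge1$ be the least number such that $\lambda^{-1}\bar Q_1\preceq\bar Q_2\preceq\lambda\bar Q_1$ and likewise for $\bar{\tilde Q}_1,\bar{\tilde Q}_2$. Comparability within the factor $\lambda$ is preserved by sums, inversion and positive linear maps. By (1)–(2), it holds between $\bar Q_1^{-1}-I$ and $\bar Q_2^{-1}-I$, and likewise with tildes. If $\lambda>1$, adding $I$ makes all these inequalities strict, contradicting minimality. Hence $\lambda=1$ and the solutions agree. ∎

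## 4. Proof of the Second Deterministic Equivalent

The first equivalent in Theorem 2 is the off-diagonal block of (5), so it is already proved. The second is linear in $B$. After normalizing and conditioning on $B$, it suffices to prove a fourth moment bound uniformly over deterministic $B$ with $\|B\|\le1$.

Set

$$\mathbf B=\operatorname{diag}(B,0),\qquad \Gamma=\operatorname{diag}(\tilde G,\eta^2G),\qquad \Omega=\operatorname{diag}(\bar Q,\bar{\tilde Q}).$$

Then (3) reads $\Gamma=\Sigma(\Omega(\mathbf B+\Gamma)\Omega)$.

*The solution is unique and bounded.* Let $V=I+\Sigma(\Omega)$. Lemma 1 gives $I\preceq V\preceq(1+K)I$, and (1)–(2) give $V\preceq\Omega^{-1}$. Hence

$$\Sigma(\Omega V\Omega)\preceq\Sigma(\Omega)=V-I\preceq\frac K{1+K}V.$$

By positivity, $D\mapsto\Sigma(\Omega D\Omega)$ is a contraction of ratio $K/(1+K)$ on symmetric matrices, for the norm $\min\{\lambda\ge0:-\lambda V\preceq D\preceq\lambda V\}$. So $\Gamma$ exists, is unique, and satisfies $\|\Gamma\|\le K(1+K)$.

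*The signal has bounded Frobenius norm.* For $1\le j\le T-1$,

$$A_j-WA_{j-1}=T^{-1/2}\big(mu_j-W^Tmu_{j-T}\big),$$

where $W^T$ is the $T$-th power of $W$. Including the column $j=0$, the matrix $A-WAJ^1$ has rank at most $3$. Thus

$$A-W^kAJ^k=\sum_{l=0}^{k-1}W^l(A-WAJ^1)J^l$$

has rank at most $3k$, and the $(3k+1)$-th singular value of $A$ is at most $\|W^k\|\|A\|$. Summing the squares gives $\|A\|_{\rm F}^2\le3\mu^2\|A\|^2=O(1)$.

*The path.* Let $\Lambda=\mathbf B+(1-s)\Gamma$ and $F=H\Lambda H$, both of norm $O(1)$. By (5), the diagonal blocks of $F_0-\Omega(\mathbf B+\Gamma)\Omega$ are

$$\eta^2\bar QPGP^\top\bar Q\qquad\text{and}\qquad P^\top\bar Q(B+\tilde G)\bar QP.$$

They have trace norm $O(1)$ because $\|\bar QP\|_{\rm F}\le\|A\|_{\rm F}$. Inequality (4) then gives $\|\Sigma(F_0)-\Gamma\|=O(1/T)$.

*The estimate.* The product rule gives $\partial_kF=-HN_kF-FN_kH$ and

$$LF=(LH)\Lambda H+H\Lambda(LH)+H\Big(\sum_kN_kFN_k-\Gamma\Big)H.$$

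By Lemma 1, the second bound in (6), and the bound on $\Sigma(F_0)-\Gamma$,

$$\sum_k(a^\top\partial_kF\,b)^2=O(1/T),\qquad \|(LF)_s\|_{L^4}\le K[F_s-F_0]+O(T^{-1/2}),$$

uniformly in $s,\xi$ and unit $a,b$. Lemma 2 yields $[F_1-F_0]=O(T^{-1/2})$, so $F_1\leftrightarrow F_0$ as before.

The lower right block of $F_1$ is $\frac1TX^\top QBQX$, up to an error of norm at most $2\|A'\|$. That of $F_0$ is $\eta^2\bar{\tilde Q}G\bar{\tilde Q}+P^\top\bar Q(B+\tilde G)\bar QP$. This proves Theorem 2. ∎

## 5. Concluding Remarks

The proof of Theorem 1 is short because it never produces an approximate solution of (1). It uses an exact solution to cancel the drift, and the network enters only through the three bounds of Lemma 1. This also accounts for the weaker hypotheses. The matrix $A$ disappears on differentiating $H^{-1}$, so its norm plays no role. The reservoir enters the estimates only through $\mu$, so non-normal reservoirs with $\|W\|>1$ are allowed when the norms of their powers have bounded sum.

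The price is the constant in (6). Before normalization it is $\exp\big(3\eta^2\mu^2(1+n/T)/\gamma\big)$, whereas the comparison of Bandeira et al. (2023, Theorem 2.8) depends polynomially on the inverse spectral parameter. This does not affect Theorems 1 and 2, which concern fixed $\gamma>0$. The exchange of the limits $n\to\infty$ and $\gamma\downarrow0$, which the source uses afterwards for its mean-square error formulas, is a separate question that we have not addressed.

## References

*A Random Matrix Approach to Recurrent Neural Networks.* Anonymous manuscript submitted to ICML (the source).

*A Frozen Gaussian Comparison for High-Dimensional Training Dynamics.* arXiv:2612.20275, 2026.

Ajanki, O., Erdős, L., and Krüger, T. Stability of the matrix Dyson equation and random matrices with correlations. *Probability Theory and Related Fields*, 173, 2019.

Alt, J. and Krüger, T. Local elliptic law. arXiv:2102.03335, 2021.

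Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234, 2023.

Cheng, C. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

Couillet, R., Wainrib, G., Sevi, H., and Tiomoko Ali, H. The asymptotic performance of linear echo state neural networks. *Journal of Machine Learning Research*, 17, 2016. arXiv:1603.07866.

Erdős, L., Henheik, J., and Riabov, V. Cusp universality for correlated random matrices. arXiv:2410.06813, 2024.

Haagerup, U. and Thorbjørnsen, S. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162, 2005.

Jaeger, H. The "echo state" approach to analysing and training recurrent neural networks. GMD Technical Report 148, 2001.

Knowles, A. and Yin, J. Anisotropic local laws for random matrices. *Probability Theory and Related Fields*, 169, 2017.

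Latourelle-Vigeant, H. and Paquette, E. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194, 2023.

Pastur, L. A. The spectrum of random matrices. *Teoreticheskaya i Matematicheskaya Fizika*, 10(1):102–112, 1972.

Thompson, A. C. On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14, 1963.

von Soosten, P. and Warzel, S. Random characteristics for Wigner matrices. arXiv:1906.10677, 2019.
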